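# Certifying Black-Box Systems with Limited Observations: Higher-Order Wilks Thresholds for Independent Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

To certify by crude Monte Carlo, at level $\beta$, that a failure probability is below $\alpha$, one needs about $\log(1/\beta)/\alpha$ observations of the inputs. With fewer observations, one may estimate the input distribution and run the code on simulated points. This work asks how many runs are then necessary when nothing is known about the code. We consider $d$ independent inputs that either are uniform on unknown intervals, or have unknown densities on $[0,1]$ bounded by a known constant larger than one. A procedure must keep the risk of false certification below $\beta$ for every code, and must certify a code that never fails. We show that the smallest budget is a staircase in the number $n$ of observations, with steps at $n_k=\log(1/\beta)/(k!\,\alpha)^{1/k}$. Fix $k$ and $\beta$, let $\alpha$ be small, and let $n$ lie between $n_{k+1}$ and $n_k$, away from both by any fixed factor larger than one. The budget is then of order $\max(1,d/n)^k/\alpha$ in the first model and $d^k/\alpha$ in the second, uniformly in $d$. The lower bound covers adaptive procedures. The upper bound is attained by an estimator that extrapolates at most $k$ inputs per run, with an explicit safety margin that does not depend on the code.

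*Keywords:* Reliability Analysis, Safety Margins, Wilks Formula, Unknown Support, Product Measures

## 1. Introduction

Consider a system described by a deterministic code $y$, whose failure domain is $\mathcal F=\{\boldsymbol x\in\mathbb R^d: y(\boldsymbol x)\le s^\star\}$. Its input distribution $\mu$ belongs to a family $\mathcal P$ and is known only through $n$ independent observations. The aim is to certify that $p_{\mathrm f}=\mu(\mathcal F)$ is below an acceptable risk $\alpha$, with a probability at most $\beta$ of certifying wrongly. If the code is run only at the observed points, this requires $(1-\alpha)^n\le\beta$, which is the formula of Wilks [14].

Perrin, Reygner and Chabridon [10] study the case where $n$ is too small for this and cannot be increased. They fit a distribution $\widehat\mu_n$, draw $m$ points $\boldsymbol X^{(n)}_1,\dots,\boldsymbol X^{(n)}_m$ from it, and certify the system when

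$$
\widehat P_{n,m}+c<\alpha,\qquad \widehat P_{n,m}:=\frac1m\sum_{l=1}^m\mathbb 1_{\{\boldsymbol X_l^{(n)}\in\mathcal F\}}. \tag{1}
$$

Their safety margin $c$ solves an optimization problem that depends on the code. In their borehole example the inputs are uniform on unknown intervals, so the code has to be run outside the observed ranges. They enlarge the observed box by an arbitrary amount and point out a conflict: a small enlargement explores too little, while a large one wastes runs. They also ask whether non-parametric estimates can support such a decision.

This raises the question studied here. *How many code calls does it take to make up for the missing observations, and where should they be placed?* We answer it, up to constant factors and outside narrow transition windows, for uniform inputs and for a non-parametric family of independent inputs. The Wilks sample size turns out to be the first of a sequence of thresholds. Each time $n$ falls below one of them, one more input must be extrapolated in the same run. The number of inputs to extrapolate does not depend on $d$, although a typical point of the true uniform distribution has about $2d/n$ coordinates outside the observed ranges.

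Three lines of research are close to this question.

- The first concerns confidence bounds for systems with independent components, from Buehler [2] to the recent algorithms of [9]. There the structure of the system is known, so it has no cost in code calls.
- The second concerns the grid obtained by recombining the observed coordinates. It is used for variance reduction in [8], and for testing and learning over structured classes in [4, 7]. The grid alone misses a one-dimensional event of probability $\alpha$ with probability $(1-\alpha)^n$, so it cannot improve on the Wilks formula for all codes.
- The third is sample amplification. For a uniform distribution on an unknown box, only about $n/\sqrt d$ points can be added to a sample if the result must look like an independent sample [1]. Our simulated points need not have this property.

We have not found the trade-off between $n$, $m$ and $d$ in this literature. Our main tool is a dimension-free inequality for product measures. It resembles Talagrand's control by several points [12, Section 3], where one random point is matched by several points of a given set. Here one point of the set is matched by several random points.

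The paper is organized as follows. Section 2 sets up the decision problem and states the main result. Section 3 constructs the estimator and its safety margin, and Section 4 gives a general lower bound. Section 5 applies both to the two families and completes the proof of the main result. Section 6 concludes. The longer proofs are in Appendix A.

**Notations.** The observations form an array $\mathcal D_n=(X_{j,i})_{j\le n,\,i\le d}$, with one row per observation and one column per input. Throughout, $\mu=\mu_1\otimes\dots\otimes\mu_d$. For $S\subset[d]:=\{1,\dots,d\}$, we write $S^c$ for its complement and $\mu^S=\bigotimes_{i\in S}\mu_i$, and we use the same notation for other measures. All sets, codes and procedures are Borel measurable.

## 2. Statistical test formalism with a budget of code calls

A *procedure with budget $m$* reads $\mathcal D_n$, evaluates the code at no more than $m$ points, and decides whether to certify. It may be randomized, and may choose each point in view of the previous outputs. Evaluations at observed points count towards the budget.

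**Definition 1 (Validity).** *A procedure is valid for $\mathcal P$ if the following two conditions hold.*

1. *For every code and every $\mu\in\mathcal P$ with $\mu(\mathcal F)\ge\alpha$, it certifies with probability at most $\beta$.*
2. *For every $\mu\in\mathcal P$, it almost surely certifies the constant code $y\equiv s^\star+1$.*

*The smallest budget of a valid procedure is denoted by $m_{\min}$.*

The second condition is a minimal requirement of usefulness. Thus $m_{\min}$ plays for simulations the role that the minimal Monte Carlo sample size of [10, Eq. (20)] plays for observations.

We consider two families, and attach a factor $\Delta$ to each.

- $\mathcal P^{\mathrm{unif}}$ consists of the products of uniform distributions on bounded intervals. For this family, $\Delta:=\max(1,d/n)$.
- $\mathcal P^{\mathrm{np}}$ consists of the products of distributions on $[0,1]$ with densities at most $\Lambda$, where $\Lambda>1$ is known. For this family, $\Delta:=d$.

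The thresholds are

$$
n_0:=+\infty,\qquad n_k:=\frac{\log(1/\beta)}{(k!\,\alpha)^{1/k}},\quad k\ge1. \tag{2}
$$

**Theorem 1 (see Section 5.3 for the proof).** *Fix $\beta\in(0,1)$, an integer $k\ge0$, $\kappa>1$ and $\Lambda>1$. There are positive constants $\alpha_0$ and $C$, depending only on these parameters, such that the following holds for both families, all $\alpha\le\alpha_0$ and all $n,d\ge1$.*

*(a) If $n\ge\kappa\,n_{k+1}$, then $m_{\min}\le C\Delta^k/\alpha$.*

*(b) If $n\le n_k/\kappa$, then $m_{\min}\ge\Delta^k/(C\alpha)$.*

Since $\kappa$ can be arbitrarily close to $1$, the constants in Eq. (2) are asymptotically exact. They come from the following system. Many inputs each have a small critical zone, the probabilities of these zones sum to $t$, and failure occurs when at least $k$ inputs are critical. Then $p_{\mathrm f}\approx t^k/k!$, while no critical zone is observed with probability about $e^{-nt}$. Equating these quantities to $\alpha$ and $\beta$ gives $n_k$. Part (a) shows that no other failure domain leads to a larger threshold.

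The theorem also determines the best safety margin that can be fixed before the code is known. Let $\widehat\mu_n$ be any distribution built from $\mathcal D_n$ alone. We call a margin $c\in[0,\alpha)$ *universal* if the criterion (1) is valid in the sense of Definition 1.

**Corollary 1 (see Appendix A.3 for the proof).** *In the setting of Theorem 1, let $\alpha$ be small enough and $\kappa n_{k+1}\le n\le n_k/\kappa$. The supremum of $\alpha-c$, over all $\widehat\mu_n$, all $m$ and all universal margins $c$, lies between two positive constant multiples of $\alpha/\Delta^k$.*

## 3. Resampling with few extrapolated inputs

### 3.1. Construction of a new estimator of $p_{\mathrm f}$

For each input we use two measures, one to reproduce the observations and one to extrapolate beyond them.

**Hypothesis 1.** *The elements of $\mathcal P$ are product measures. For each $i$, there are a symmetric statistic $T_i$ of the $i$-th column and measures $Q_i,R_i$ on $\mathbb R$, computed from $T_i$, such that for every $\mu\in\mathcal P$:*

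1. *$Q_i$ is the conditional distribution of $X_{1,i}$ given $T_i$;*
2. *$R_i$ has deterministic total mass $r>0$, and $Q_i+R_i\ge\mu_i$ on an event $\Omega_i$ that is determined by the $i$-th column and has probability at least $1-\eta$.*

The first condition always holds when $T_i$ is the ordered column and $Q_i$ is its empirical distribution. The second is a one-dimensional confidence statement. Its level $\eta$ will not have to decrease with $d$.

For an integer $k\ge0$, set

$$
\widehat\mu_n:=\frac1{N_k}\sum_{|S|\le k}R^S\otimes Q^{S^c},\qquad N_k:=\sum_{j=0}^k\binom dj r^j. \tag{3}
$$

To draw from $\widehat\mu_n$, choose a set $S$ of at most $k$ inputs with probability $r^{|S|}/N_k$. Then draw the inputs in $S$ from $R_i/r$ and the others from $Q_i$, independently. In the rest of this section, $\widehat P_{n,m}$ is the estimator (1) based on $m$ such draws, independent given $\mathcal D_n$.

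### 3.2. An inequality for product measures

We call *weight* a function $w$ of $\mathcal D_n$, with values in $[0,1]$, that is unchanged when the entries of any one column are permuted. For $I\subset[d]$, let

$$
w_I(\boldsymbol x):=\mathbb E_\mu\left[w\mid X_{1,i}=x_i,\ i\in I\right].
$$

This function is defined for every $\boldsymbol x$ by integrating out the other entries. Fix $\rho\in(0,1)$, and for $M\in(0,1)$ let

$$
\mathcal A_k(w,M):=\left\{\boldsymbol x:\ w_{S^c}(\boldsymbol x)<\rho^{k+1}M\ \text{ for all } S\subset[d]\text{ with }|S|\le k\right\}.
$$

A point belongs to this set if inserting it in the data makes the expected weight small, whichever $k$ or fewer of its coordinates are left out. Put $\varphi(\rho):=1-\rho+\rho\log\rho$, which is positive and tends to $1$ as $\rho\to0$.

**Proposition 1 (see Appendix A.1 for the proof).** *For every product measure $\mu$ and every weight with $\mathbb E_\mu[w]\ge M$,*

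$$
\mu(\mathcal A_k(w,M))\le\tau_k(M):=\prod_{j=0}^k\frac{\log(1/(\rho^jM))}{n\,\varphi(\rho)}. \tag{4}
$$

This gives the order $n^{-(k+1)}$ in every dimension. The next statement recovers the factorial in Eq. (2). We use the convention $\tau_{-1}=1$.

**Proposition 2 (see Appendix A.2 for the proof).** *Assume in addition that $\rho<1/4$, and let $\lambda:=\log(1/M)/(n\varphi(4\rho))$. Then*

$$
\mu(\mathcal A_k(w,M))\le\widetilde\tau_k(M):=\frac{\lambda^{k+1}}{(k+1)!}+\frac{2}{(M\rho^2n)^2}\sum_{j=0}^k\frac{\lambda^j}{j!}\,\tau_{k-j-1}(\rho M). \tag{5}
$$

For fixed $k$, $M$ and $\rho$, the second term of Eq. (5) is $O(n^{-k-2})$.

### 3.3. Construction of the safety margin

**Theorem 2.** *Assume Hypothesis 1. Let $0<\beta_0<\beta$ and $\rho\in(0,1)$ satisfy $k\eta\le\rho^{k+1}\beta_0/2$. Let $\tau$ be either $\tau_k(\beta_0)$ or, if $\rho<1/4$, $\widetilde\tau_k(\beta_0)$. Suppose that $\tau<\alpha$, and take*

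$$
q:=\frac{\rho^{k+1}(\alpha-\tau)}{2N_k},\qquad m\ge\frac8q\log\frac1{\beta-\beta_0}. \tag{6}
$$

*Then $c=\alpha-q/2$ is a universal margin for $\widehat P_{n,m}$.*

**Proof.** Let $\mu(\mathcal F)\ge\alpha$ and $E:=\{\widehat\mu_n(\mathcal F)<q\}$. We first show that $\mathbb P_\mu(E)<\beta_0$. Otherwise, $w:=\beta_0\mathbb 1_E/\mathbb P_\mu(E)$ is a weight with mean $\beta_0$, and it is a function of $(T_1,\dots,T_d)$.

Partition $\mathcal F\setminus\mathcal A_k(w,\beta_0)$ into sets $\mathcal F_S$, $|S|\le k$, such that $w_{S^c}\ge\rho^{k+1}\beta_0$ on $\mathcal F_S$. By Proposition 1 or 2, $\sum_S\mu(\mathcal F_S)\ge\alpha-\tau$. Expanding the product over $S$ shows that, on $\Omega_S:=\bigcap_{i\in S}\Omega_i$,

$$
N_k\,\widehat\mu_n(\mathcal F_S)\ge\big((Q+R)^S\otimes Q^{S^c}\big)(\mathcal F_S)\ge\big(\mu^S\otimes Q^{S^c}\big)(\mathcal F_S)=:W_S.
$$

The measure $Q^{S^c}$ is the conditional distribution of $(X_{1,i})_{i\notin S}$ given $(T_1,\dots,T_d)$. Hence

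$$
\mathbb E_\mu[wW_S]=\int_{\mathcal F_S}w_{S^c}\,\mathrm d\mu,\qquad \mathbb E_\mu[W_S]=\mu(\mathcal F_S).
$$

Moreover $W_S$ and $\Omega_S$ are independent, since they involve different columns. As $w\le1$ and $\mathbb P_\mu(\Omega_S^c)\le k\eta$, we get

$$
N_k\,\mathbb E_\mu[w\,\widehat\mu_n(\mathcal F_S)]\ge(\rho^{k+1}\beta_0-k\eta)\,\mu(\mathcal F_S)\ge\tfrac12\rho^{k+1}\beta_0\,\mu(\mathcal F_S).
$$

Summing over $S$ gives $\mathbb E_\mu[w\,\widehat\mu_n(\mathcal F)]\ge q\beta_0$. This is a contradiction, because $\widehat\mu_n(\mathcal F)<q$ wherever $w>0$.

Outside $E$, and given $\mathcal D_n$, the variable $m\widehat P_{n,m}$ is binomial with success probability at least $q$. The Chernoff bound then yields

$$
\mathbb P_\mu(\widehat P_{n,m}<q/2)\le\beta_0+e^{-mq/8}\le\beta.
$$

Finally, $\widehat P_{n,m}=0$ for a code that never fails, so such a code is certified. ▫

**Decision Criterion 1.** *With $q$ and $m$ as in Eq. (6), certify the system if fewer than $mq/2$ of the $m$ points drawn from the distribution (3) are failure points.*

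**Remark 3.3.1.** This criterion needs no optimization over $\mathcal P$. It also certifies more than the constant code: by the Markov inequality, any code is certified with probability at least $1-2\,\mathbb E_\mu[\widehat\mu_n(\mathcal F)]/q$.

## 4. Lower bound on the number of code calls

Consider a valid procedure, and let $\boldsymbol Z_1,\dots,\boldsymbol Z_m$ be the points that it evaluates when $y\equiv s^\star+1$. They depend only on $\mathcal D_n$ and on the randomization. If none of them lies in a set $\mathcal F$, the procedure behaves identically for the code $s^\star+1-2\cdot\mathbb 1_{\mathcal F}$, and so certifies it. Therefore

$$
\mathbb P_\mu(\boldsymbol Z_l\notin\mathcal F\text{ for all }l)\le\beta\qquad\text{whenever }\mu\in\mathcal P,\ \mu(\mathcal F)\ge\alpha. \tag{7}
$$

Take $\mu$ uniform on $[0,1]^d$ and $\mathcal F=\{\boldsymbol x:x_1\in I\}$, where $I$ is a uniformly placed arc of length $\alpha$ in the circle $[0,1)$. Each $\boldsymbol Z_l$ lies in $\mathcal F$ with probability at most $\alpha$. Averaging Eq. (7) over $I$ gives, for both families,

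$$
m_{\min}\ge(1-\beta)/\alpha. \tag{8}
$$

To go further, we use the fact that each extrapolated coordinate risks leaving the true support. Draw the marginals $\mu_i$ at random, together with sets $G_i\subset\Sigma_i$ such that $\mu_i(\Sigma_i)=1$ and $\mu_i(G_i)=\varepsilon$. These draws are independent across $i$ and such that $\mu\in\mathcal P$. Then draw $\mathcal D_n$ from $\mu$. Let $O_i\subset\mathbb R$ be a set computed from the $i$-th column, which represents the unexplored values.

**Proposition 3.** *Suppose that there are $\pi,\gamma\in(0,1)$ and $h>0$ such that, for each $i$, conditionally on the $i$-th column and for all $z\in O_i$,*

$$
\mathbb P(G_i\subset O_i)\ge\pi,\qquad\mathbb P(z\in\Sigma_i)\le1-\gamma,\qquad\mathbb P(z\in G_i)\le h. \tag{9}
$$

*If $1\le k\le K\le d$ and $\mathbb P(\mathrm{Bin}(K,\varepsilon)\ge k)\ge\alpha$, then*

$$
m_{\min}\ge(\pi^K-\beta)\left(\frac{\gamma d}{Kh}\right)^k.
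$$

**Proof.** Choose independently a uniform subset $J\subset[d]$ of size $K$, and let

$$
\mathcal F:=\Big\{\boldsymbol x\in\textstyle\prod_i\Sigma_i:\ x_i\in G_i\text{ for at least }k\text{ indices }i\in J\Big\}.
$$

Then $\mu(\mathcal F)\ge\alpha$. The event $E:=\{G_i\subset O_i\text{ for all }i\in J\}$ has probability at least $\pi^K$.

Condition on $\mathcal D_n$ and on the randomization. The pairs $(G_i,\Sigma_i)$ remain independent of each other and of $J$. Fix a point $\boldsymbol x$ and put $I:=\{i:x_i\in O_i\}$. If $E$ holds and $\boldsymbol x\in\mathcal F$, there is a set $S\subset I\cap J$ of size $k$ such that $x_i\in G_i$ on $S$ and $x_i\in\Sigma_i$ on $I\setminus S$. Since $\mathbb P(S\subset J)\le(K/d)^k$, the conditional probability of $E\cap\{\boldsymbol x\in\mathcal F\}$ is at most

$$
\binom{|I|}{k}\left(\frac Kd\right)^kh^k(1-\gamma)^{|I|-k}\le\left(\frac{Kh}{\gamma d}\right)^k.
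$$

The last step uses that a binomial probability is at most one. Apply this bound to each $\boldsymbol Z_l$, and average Eq. (7) over the random pair $(\mu,\mathcal F)$. We obtain $\beta\ge\pi^K-m\,(Kh/(\gamma d))^k$. ▫

## 5. Applications

### 5.1. Uniform inputs with unknown supports

*Resampling measures.* Let $n\ge2$. Let $A_i$ and $B_i$ be the minimum and maximum of the $i$-th column, $V_i:=B_i-A_i$ and $T_i:=(A_i,B_i)$. Writing $\mathcal U$ for a uniform distribution, set

$$
Q_i:=\tfrac1n\delta_{A_i}+\tfrac1n\delta_{B_i}+\tfrac{n-2}n\,\mathcal U[A_i,B_i],
$$

$$
R_i:=\tfrac2n\,\mathcal U[A_i,B_i]+a\,\mathcal U[A_i-aV_i,A_i]+a\,\mathcal U[B_i,B_i+aV_i].
$$

The measure $Q_i$ is the conditional distribution of $X_{1,i}$ given $T_i$, familiar from unbiased estimation [13]. The sum $Q_i+R_i$ dominates $1/V_i$ times the Lebesgue measure on $[A_i-aV_i,B_i+aV_i]$. It therefore dominates $\mu_i$ whenever this interval contains the true one.

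Normalize the true interval to $[0,1]$. Given $A_i$, the ratio $V_i/(1-A_i)$ is the maximum of $n-1$ uniform variables, so

$$
\mathbb P(B_i+aV_i<1)=(1+a)^{-(n-1)}. \tag{10}
$$

By symmetry, Hypothesis 1 holds with

$$
a=(2/\eta)^{1/(n-1)}-1,\qquad r=2/n+2a.
$$

For fixed $\eta$, both $a$ and $r$ are $O(1/n)$. Decision Criterion 1 surely certifies every code that has no failure in the true box enlarged by the proportion $a$ on each side.

*Lower bound.* Let $\mu_i=\mathcal U[0,\theta_i]$, where $\mathbb P(\theta_i>t)=1/t$ for $t\ge1$. With $B_i':=\max(1,B_i)$, the conditional distribution of $\theta_i$ given the column is

$$
\mathbb P(\theta_i\ge t)=(B_i'/t)^{n+1},\qquad t\ge B_i'.
$$

For any $\gamma\in(0,1)$, take

$$
\Sigma_i=[0,\theta_i],\qquad G_i=[(1-\varepsilon)\theta_i,\theta_i],\qquad O_i=\{z>0:(B_i'/z)^{n+1}\le1-\gamma\}.
$$

The second condition of Eq. (9) holds by the definition of $O_i$. Also, $G_i\subset O_i$ means $(1-\varepsilon)\theta_i\in O_i$, and $z\in G_i$ means $z\le\theta_i\le z/(1-\varepsilon)$. Hence Eq. (9) holds with

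$$
\pi=(1-\gamma)(1-\varepsilon)^{n+1},\qquad h=(n+1)\varepsilon. \tag{11}
$$

*Comparison with an enlarged box.* The auxiliary density of [10, Eq. (101)] enlarges all the ranges at once. When $d$ is much larger than $n$, no choice of the enlargement gives a polynomial budget.

**Proposition 4 (see Appendix A.4 for the proof).** *Let $n\ge2$, $\alpha\le1/(8n)$ and $\beta<3/4$, and let $a\ge0$ be deterministic. If a procedure valid for $\mathcal P^{\mathrm{unif}}$ draws all its points uniformly in $\prod_i[A_i-aV_i,B_i+aV_i]$, then $m\ge(1-\beta)\,e^{d/(660n)}$.*

This cost does not affect the borehole example of [10], where $d=8$ and $n\ge500$.

### 5.2. Non-parametric inputs with bounded densities

*Resampling measures.* Take for $Q_i$ the empirical distribution of the $i$-th column, and for $R_i$ the Lebesgue measure on $[0,1]$ multiplied by $\Lambda$. Hypothesis 1 holds with $r=\Lambda$ and $\eta=0$. Each simulated point is a recombination of observed coordinates, of which at most $k$ are replaced by uniform values. For independent inputs, this gives a non-parametric decision criterion of the kind asked for in [10].

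*Lower bound.* Suppose that $1/\varepsilon$ is an integer larger than $n$, and fix an integer $u\ge2$ with $u/(u-1)\le\Lambda$. Divide $[0,1)$ into blocks of length $\varepsilon$, and each block into $u$ equal cells. In each block, independently, delete one uniformly chosen cell. Let $\Sigma_i$ be what remains, and let $\mu_i$ be uniform on $\Sigma_i$. Let $G_i$ be the intersection of $\Sigma_i$ with one block, chosen uniformly and independently. Let $O_i$ be the union of the blocks that contain no observation.

The likelihood does not depend on which cell was deleted in an empty block, so this cell remains uniform given the data. Therefore Eq. (9) holds with

$$
\pi=1-n\varepsilon,\qquad\gamma=1/u,\qquad h=\varepsilon. \tag{12}
$$

### 5.3. Location of the thresholds

**Proof of Theorem 1.** Write $\ell:=\log(1/\beta)$.

(a) Choose $\beta_0<\beta$ and $\rho<1/4$ such that $\log(1/\beta_0)/\varphi(4\rho)\le\sqrt\kappa\,\ell$. For $\mathcal P^{\mathrm{unif}}$, take $\eta=\rho^{k+1}\beta_0/(2k+2)$. If $n\ge\kappa n_{k+1}$, then Eq. (5) gives

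$$
\widetilde\tau_k(\beta_0)\le\kappa^{-(k+1)/2}\alpha+O(\alpha/n).
$$

As $\alpha\to0$, we have $n\ge\kappa n_{k+1}\to\infty$. So $\alpha-\widetilde\tau_k(\beta_0)$ is at least a positive constant times $\alpha$ once $\alpha$ is small. By Sections 5.1 and 5.2, $N_k=O(\Delta^k)$ for both families. Hence $q$ in Eq. (6) is at least a positive constant times $\alpha/\Delta^k$, and Theorem 2 proves (a).

(b) For $k=0$, this is Eq. (8). For $k\ge1$, fix an integer $K>\max(k,\ell)$ so large that

$$
\kappa^{k/2}\,\frac{k!}{K^k}\binom Kk>1,\qquad\left(1-\frac1{K^2}\right)^K\left(1-\frac{\ell}{\sqrt\kappa\,K}\right)^K>\beta. \tag{13}
$$

This is possible because the left-hand sides tend to $\kappa^{k/2}$ and $\beta^{1/\sqrt\kappa}$. Let $\varepsilon$ be the largest reciprocal of an integer such that $K\varepsilon\le\sqrt\kappa\,(k!\,\alpha)^{1/k}$. The two sides of this inequality are equivalent as $\alpha\to0$. The first condition in Eq. (13) thus gives $\mathbb P(\mathrm{Bin}(K,\varepsilon)\ge k)\ge\alpha$ for small $\alpha$.

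If $n\le n_k/\kappa$, then $n\varepsilon\le\ell/(\sqrt\kappa K)<1$. Take $\gamma=K^{-2}$ in Eq. (11). For both families,

$$
\pi\ge\left(1-\frac1{K^2}\right)\left(1-\frac{\ell}{\sqrt\kappa\,K}-\varepsilon\right).
$$

By the second condition in Eq. (13), $\pi^K-\beta$ is bounded below by a positive constant for small $\alpha$. When $d\ge K$, Proposition 3 now bounds $m_{\min}$ below by a positive constant times $(d/n)^k/\alpha$ for $\mathcal P^{\mathrm{unif}}$, and times $d^k/\alpha$ for $\mathcal P^{\mathrm{np}}$. The remaining cases are $d<K$ and, for $\mathcal P^{\mathrm{unif}}$, $d\le n$. There $\Delta\le K$, and Eq. (8) suffices. ▫

**Remark 5.3.1.** For $\alpha=10^{-6}$ and $\beta=5\%$, Eq. (2) gives $n_1\approx3\times10^6$, $n_2\approx2100$ and $n_3\approx165$. These values are asymptotic, and a guarantee at a given $\alpha$ must come from Theorem 2. For instance, $k=1$, $\beta_0=0.04$ and $\rho=0.2$ give $\tau_1(\beta_0)\approx68/n^2$. Thus $n=12\,000$ observations suffice in every dimension, with $q\ge10^{-8}/N_1$. The corresponding simulation budget is large, and we have not tried to optimize its constant.

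## 6. Conclusions and prospect

For the two families of independent inputs considered here, code calls can make up for missing observations at a price that we have determined up to constant factors. The price is multiplied by $\max(1,d/n)$, or by $d$, each time $n$ falls below one of the thresholds $n_k$. An optimal design reproduces the data in all but $k$ coordinates. It extrapolates the others using one-dimensional confidence bounds, with no correction for the number of inputs.

These results concern the worst case over all codes. The lower bounds use failure domains that stop at the edge of the true support, and they need not hold for codes known to be monotone or Lipschitz. The constants depend on $k$, $\beta$, $\kappa$ and $\Lambda$, and we have not described the transition when $n/n_k\to1$. It would also be useful to know whether the same budget can give substantially more power than Remark 3.3.1 guarantees.

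## A. Proofs

### A.1. Proof of Proposition 1

The proof combines a Chernoff bound over exchangeable rows, in the spirit of the sampling lemma of Raz [11], with a restart at a stopping time, as in the inequality of Hoffmann-Jørgensen [6]. Intervening on a few coordinates along a martingale of conditional means is also the method of [3].

**Lemma A.1.** *Let $Y$ be a finite sum of independent Bernoulli variables, and let $w$ be a random variable in $[0,1]$ with mean $M>0$. If $\mathbb E[wY]\le\rho M\,\mathbb E[Y]$ with $\rho\in(0,1)$, then $\mathbb E[Y]\le\log(1/M)/\varphi(\rho)$.*

**Proof.** The Jensen inequality for the probability measure with density $w/M$ gives

$$
\rho^{\rho\mathbb E[Y]}\le\frac{\mathbb E[w\rho^Y]}M\le\frac{\mathbb E[\rho^Y]}M\le\frac{e^{-(1-\rho)\mathbb E[Y]}}M.
$$

It remains to take logarithms. ▫

We argue by induction on $k$, for all dimensions and all $M$ at once. Scaling $w$ down only enlarges $\mathcal A_k(w,M)$, so we may assume that $\mathbb E_\mu[w]=M$.

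Under $\mu$, the sequence $M_i(\boldsymbol x):=w_{\{1,\dots,i\}}(\boldsymbol x)$ is a martingale with $M_0=M$. Let $\sigma$ be the first $i$ such that $M_i<\rho M$, with $\sigma=\infty$ if there is none. Taking $S=\emptyset$ in the definition of $\mathcal A_k$ shows that

$$
\mathcal A_k(w,M)\subset H_0:=\{\sigma\le d\}.
$$

Let $Y$ be the number of rows of $\mathcal D_n$ that lie in $H_0$. The weight is symmetric in the rows, so optional stopping gives

$$
\mathbb E_\mu[wY]=n\int_{H_0}M_d\,\mathrm d\mu=n\int_{H_0}M_\sigma\,\mathrm d\mu\le\rho M\,\mathbb E_\mu[Y].
$$

By Lemma A.1,

$$
\mu(H_0)\le\frac{\log(1/M)}{n\varphi(\rho)}. \tag{A.1}
$$

Now let $H\subset H_0$ be any set such that, for each $i$, the set $H\cap\{\sigma=i\}$ depends only on $x_1,\dots,x_i$. We claim that

$$
\mu(H\cap\mathcal A_k(w,M))\le\mu(H)\,\tau_{k-1}(\rho M). \tag{A.2}
$$

This is trivial for $k=0$. For $k\ge1$, fix values $x_1,\dots,x_i$ that correspond to $H\cap\{\sigma=i\}$. Define a function $w'$ of the columns $i+1,\dots,d$ by setting $X_{1,l}=x_l$ for $l<i$ in $w$, and integrating out all the other entries of the first $i$ columns. In particular, the value $x_i$ is not inserted.

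Then $w'$ is a weight with mean $M_{i-1}\ge\rho M$. For $S'\subset\{i+1,\dots,d\}$, we have

$$
w'_{\{i+1,\dots,d\}\setminus S'}(x_{i+1},\dots,x_d)=w_{(S'\cup\{i\})^c}(\boldsymbol x).
$$

Hence $\boldsymbol x\in\mathcal A_k(w,M)$ implies $(x_{i+1},\dots,x_d)\in\mathcal A_{k-1}(w',\rho M)$. The latter set is empty if $i=d$, and otherwise has measure at most $\tau_{k-1}(\rho M)$ by the induction hypothesis. Integrating over $x_1,\dots,x_i$ and summing over $i$ proves Eq. (A.2).

Taking $H=H_0$ and using Eq. (A.1) gives Eq. (4). ▫

### A.2. Proof of Proposition 2

We again assume that $\mathbb E_\mu[w]=M$, and keep the notations $M_i$ and $\sigma$. Define the critical zones

$$
U_i:=\{z\in\mathbb R: w_{\{i\}}(z)<4\rho M\}.
$$

The count $Y=\sum_{j,i}\mathbb 1_{\{X_{j,i}\in U_i\}}$ satisfies

$$
\mathbb E_\mu[wY]=n\sum_i\int_{U_i}w_{\{i\}}\,\mathrm d\mu_i\le4\rho M\,\mathbb E_\mu[Y].
$$

Lemma A.1, applied with $4\rho$, gives $\sum_i\mu_i(U_i)\le\lambda$. Consequently, for every $j$,

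$$
\sum_{|S|=j}\ \prod_{i\in S}\mu_i(U_i)\le\frac{\lambda^j}{j!}. \tag{A.3}
$$

The next lemma shows that a fall of the martingale is much less likely when no critical zone is visited.

**Lemma A.2.** *The set $H:=\{\sigma\le d,\ x_l\notin U_l\text{ for all }l\le\sigma\}$ has measure at most $2/(M\rho^2n)^2$.*

**Proof.** Let $w/M=\sum_{J\subset[d]}f_J$ be the Hoeffding decomposition [5] with respect to the columns. Each $f_J$ depends only on the columns in $J$, and is symmetric and centered in each of them. Moreover $\sum_J\|f_J\|_2^2=\mathbb E_\mu[w^2]/M^2\le1/M$. Put

$$
g_J(\boldsymbol x):=\mathbb E_\mu[f_J\mid X_{1,i}=x_i,\ i\in J].
$$

The function $g_J$ is centered in each of its variables, and $M_i/M=\sum_{J\subset[i]}g_J$.

Let $F_J$ be the sum of $g_J$ over the $n^{|J|}$ ways of choosing one entry in each column of $J$. Its terms are orthogonal, so $\mathbb E_\mu[F_J^2]=n^{|J|}\|g_J\|_2^2$. By symmetry, $\mathbb E_\mu[f_JF_J]$ has the same value. The Cauchy–Schwarz inequality then yields

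$$
\|g_J\|_2^2\le n^{-|J|}\|f_J\|_2^2.
$$

Write $M_i/M=1+L_i+L_i'$, where $L_i$ collects the terms with $|J|=1$ and $L_i'$ those with $|J|\ge2$. Then $L$ has independent centered increments, $L'$ is a martingale, and

$$
\|L_d\|_2^2\le\frac1{Mn},\qquad\|L_d'\|_2^2\le\frac1{Mn^2}.
$$

By the Doob inequality, the set $\{\max_i|L_i'|>\rho\}$ has measure at most $1/(M\rho^2n^2)$.

On the rest of $H$, we have $L_\sigma<-1+2\rho<-\rho$. Let $\sigma'$ be the first $i$ such that $L_i<-\rho$, so that $\sigma'\le\sigma$ there. Since $x_{\sigma'}\notin U_{\sigma'}$, the increment of $L$ at time $\sigma'$ is at least $4\rho-1$. Hence $L_{\sigma'}\ge-1+3\rho$, and so $L_\sigma-L_{\sigma'}<-\rho$.

Thus $L$ must fall by more than $\rho$ up to time $\sigma'$, and again after it. By the independence of the increments and two applications of the Kolmogorov inequality, this has measure at most $1/(M\rho^2n)^2$. Adding the two bounds proves the lemma, since $M\rho^2\le1$. ▫

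Lemma A.2 and Eq. (A.2) give

$$
\mu\{\boldsymbol x\in\mathcal A_k(w,M):x_i\notin U_i\text{ for all }i\}\le\frac{2\,\tau_{k-1}(\rho M)}{(M\rho^2n)^2}. \tag{A.4}
$$

We now split $\mathcal A_k(w,M)$ according to $S(\boldsymbol x):=\{i:x_i\in U_i\}$. By Eq. (A.3), the points with $|S(\boldsymbol x)|\ge k+1$ have measure at most $\lambda^{k+1}/(k+1)!$.

Fix a set $S$ of size $j\le k$, and let $w^{(S)}$ be obtained from $w$ by integrating out the columns in $S$. This is a weight on the remaining columns, with mean $M$ and the same critical zones. If $\boldsymbol x\in\mathcal A_k(w,M)$ and $S(\boldsymbol x)=S$, then $(x_i)_{i\notin S}$ avoids these zones and belongs to $\mathcal A_{k-j}(w^{(S)},M)$, because $\rho^{k+1}\le\rho^{k-j+1}$. There is no such point if $S=[d]$. Otherwise, by Eq. (A.4) applied to $w^{(S)}$, these points have measure at most

$$
\prod_{i\in S}\mu_i(U_i)\times\frac{2\,\tau_{k-j-1}(\rho M)}{(M\rho^2n)^2}.
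$$

Summing over $S$ and using Eq. (A.3) gives Eq. (5). ▫

### A.3. Proof of Corollary 1

The proof of Theorem 1(a) provides a universal margin for which $\alpha-c=q/2$ is at least a positive constant times $\alpha/\Delta^k$.

Conversely, let $c$ be a universal margin for some $\widehat\mu_n$ and $m$. Fix $t>0$ so large that $\beta':=\beta+e^{-t}$ satisfies $\log(1/\beta')\ge\log(1/\beta)/\sqrt\kappa$. Draw the $m$ points without evaluating them, and select $m':=\lceil t/(\alpha-c)\rceil$ of them uniformly with replacement. Run the code on the selected points, and certify if none fails.

If $\mu(\mathcal F)\ge\alpha$, the proportion of failure points among the $m$ points is at least $\alpha-c$ with probability at least $1-\beta$. The new procedure is therefore valid at level $\beta'$. Theorem 1(b), applied with $\beta'$ and $\sqrt\kappa$, gives

$$
\frac{t+1}{\alpha-c}\ge m'\ge\frac{\Delta^k}{C\alpha},
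$$

which is the required upper bound on $\alpha-c$. ▫

### A.4. Proof of Proposition 4

Let $\mu$ be uniform on $[0,1]^d$ and $\mathcal F=[1-\alpha,1]\times[0,1]^{d-1}$.

Suppose first that $a\le1/(8n)$. With probability $(1-1/(4n))^n\ge3/4$, we have $B_1<1-1/(4n)$, and then the enlarged box does not meet $\mathcal F$. This contradicts Eq. (7), so $a>1/(8n)$.

The $i$-th coordinate of a simulated point exceeds $B_i+aV_i/2$ with probability $a/(2+4a)\ge1/(20n)$, independently of the data. By Eq. (10),

$$
\mathbb P(B_i+aV_i/2\ge1)=1-(1+a/2)^{-(n-1)}\ge1/33.
$$

Each coordinate thus exceeds $1$ with probability at least $1/(660n)$, independently of the others. A simulated point therefore lies in $\mathcal F$ with probability at most $e^{-d/(660n)}$. The union bound and Eq. (7) give $m\,e^{-d/(660n)}\ge1-\beta$. ▫
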